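# Distribution Learning on Hidden Nearly Planar Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns, in total variation, the law of the observed spins of a nearly planar Ising ferromagnet. The $n$ observed spins lie, in a known order, on $k$ faces of a planar graph. Up to $t$ spins may carry external fields or additional non-planar edges. For fixed $k$ and $t$, accuracy $\varepsilon$ takes $(n/\varepsilon)^{O(1)}$ time and samples. The bound does not depend on the number of hidden spins, the treewidth, or the coupling strengths. Earlier guarantees for hidden ferromagnets require a tree, correlation decay, or small Markov blankets. We also show that moments of bounded order control total variation on this class, although pairwise correlations do not. Both results follow from a theorem on learning signed sums of Pfaffians without any separation assumption.

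## 1. Introduction

Hidden variables allow a sparse graphical model to express dense dependence among the variables that we can measure. They also remove the property on which most learning algorithms rely. Once a large connected set of variables is summed out, the remaining ones need not satisfy any conditional independence.

We study this problem for Ising models. A configuration $\sigma\in\{-1,+1\}^{\mathcal V}$ is drawn from a ferromagnet on a graph $G=(\mathcal V,\mathcal E)$, and only $n$ of its spins are recorded. From independent records, we wish to build a distribution that is close to their law and that can be evaluated and sampled efficiently. For trees this is possible at all coupling strengths (Cryan et al., 2001; Choo et al., 2023). Choo et al. describe efficient inference with latent variables as a broad outstanding challenge, and point to cycles as a further obstacle. We solve the learning problem for a class of graphs with arbitrarily many short cycles and unbounded treewidth.

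### 1.1 Applications and Motivating Examples

**1)** *Partially observed lattices.* A planar magnet is measured along its boundary, around a few holes, and at a few interior probes. It may be at or below its critical temperature.

**2)** *Deep Boltzmann machines.* Rings of units are stacked into a cylinder with attractive nearest-neighbor couplings, and the first and last rings are visible. This is the case $k=2$, for every width and depth.

**3)** *Heterogeneous evolutionary models.* A latent tree has a few additional links, or the data mix several trees that share a leaf order.

### 1.2 Learning with Hidden Variables and Related Work

Inference with hidden nodes is hard in general (Bogdanov et al., 2008). Latent trees over larger alphabets already encode noisy parities (Mossel and Roch, 2005). Binary latent trees are learnable in polynomial time (Cryan et al., 2001). For zero-field trees, Choo et al. (2023) improved the bounds and proved that pairwise correlations control total variation with polynomial loss. They use a moment formula of Bresler and Karzand (2020).

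For graphs with cycles, Anandkumar and Valluvan (2013) assume large girth and correlation decay. Bresler et al. (2019) treat ferromagnets with latent variables, at a cost at least exponential in the size of the Markov blankets of the observed spins. In our setting those blankets can have size $n-1$. Johnson et al. (2016) give a greedy method for fully observed planar models.

**Connection with Pfaffians.** For spins on a single face of a zero-field planar model, every moment is a Pfaffian of pairwise correlations (Groeneveld et al., 1978). With a known order, the case $k=1$, $t=0$ follows quickly from this formula and Lemma 9 below. The formula fails in general beyond that case (Aizenman et al., 2019), and essentially characterizes it (van Engelenburg et al., 2026). Expanding a non-planar count into several Pfaffians is a familiar device in counting algorithms (Curticapean and Xia, 2015). We face the inverse problem, in which only the sum is observed.

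**Connection with mixtures.** We adapt four ideas from mixture learning. These are exhaustive search over a bounded number of parameters (Feldman et al., 2008), merging components across a gap in scales (Moitra and Valiant, 2010), semialgebraic conditioning bounds (Belkin and Sinha, 2010), and differential operators that remove one component at a time (Liu and Moitra, 2021).

### 1.3 Statement of Contributions

Our question is: *Can a ferromagnet with a large hidden part be learned efficiently when it has neither a tree structure, nor correlation decay, nor a pairwise formula for its moments?* We answer it for nearly planar models through three results.

- The observed law is a signed sum of boundedly many Pfaffian terms. The terms that have no visible low-order moment are jointly negligible. This step uses ferromagnetism.
- Every such sum is learnable in polynomial time. The terms need not be identifiable. We merge terms whose parameters differ by approximately low rank, and separate the others by linear algebra on a bounded set of coordinates.
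- Moments of bounded order control total variation with polynomial loss. No single order suffices for all $t$.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $x_S=\prod_{i\in S}x_i$, and $\triangle$ for symmetric difference. Throughout, $n\ge2$ and $\varepsilon,\delta\in(0,1/2]$.

| Symbol | Meaning |
|---|---|
| $n,\ k,\ t$ | numbers of observed spins, observed faces, and defect spins |
| $\langle\cdot\rangle$ | expectation in the planar ferromagnet |
| $F_S$ | moment of the signed measure $F$ on the set $S$ |
| $\Vert F\Vert$ | sum of the absolute masses of $F$ |
| $\lvert F\rvert_1$ | sum of the absolute moments of $F$ |
| $[F]_\ell,\ [F]_{\le\ell}$ | parts of $F$ of degree $\ell$ and of degree at most $\ell$ |

### 1.5 Summary of the Results

**Theorem 1 (Short form).** *Fix $k$ and $t$. Take a planar ferromagnet whose observed spins lie on $k$ faces in a known order. Add arbitrary ferromagnetic edges and nonnegative fields on $t$ spins. The observed law can be learned to total variation $\varepsilon$ in time $(n/\varepsilon)^{O(1)}$.*

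The full statement is Theorem 2. The table compares its scope with earlier polynomial-time guarantees.

| Result | Graph | Couplings | Large Markov blankets |
|---|---|---|---|
| Cryan et al.; Choo et al. | tree | arbitrary | allowed |
| Anandkumar and Valluvan | large girth | correlation decay | allowed |
| Bresler et al. | general | ferromagnetic, bounded | not allowed |
| Theorem 2 | nearly planar | ferromagnetic, any strength | allowed |

## 2. Preliminaries and Problem Statement

### 2.1 Planar Ferromagnets Observed on Few Faces

Let $G=(\mathcal V,\mathcal E)$ be a finite graph with $[n]\subseteq\mathcal V$ and weights $w_e\in[0,1]$. The zero-field ferromagnet on $G$ is
$$\pi(\sigma)\propto\prod_{e=uv\in\mathcal E}(1+w_e\sigma_u\sigma_v).$$
In terms of the usual couplings, $w_e=\tanh J_e$.

Partition $[n]$ into consecutive intervals $I_1,\dots,I_k$. For each $a$, add a new vertex, called a *hub*, and join it by a *spoke* to every vertex of $I_a$. We say that $G$ is *observed on $k$ faces* if, for some such partition, the enlarged graph has a plane drawing in which the spokes at each hub appear counterclockwise in increasing order. Hubs and spokes only describe the geometry and carry no interaction.

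### 2.2 Hidden Nearly Planar Models

A *defect* is a function $\psi:\{-1,+1\}^A\to[0,1]$, where $A\subseteq\mathcal V$. Let $\mathcal M(k,t,L)$ consist of the marginals on $[n]$ of the laws
$$\pi(\sigma)\,\psi(\sigma|_A)/\langle\psi\rangle,$$
where $G$ is observed on $k$ faces, $|A|\le t$, and $\langle\psi\rangle\ge1/L$.

Ferromagnetic edges and nonnegative fields on $A$ form a defect with $L=2^t$, whatever their strengths. Indeed, their Boltzmann factor can be normalized to have maximum $1$ at the all-plus configuration. That configuration has $\pi$-probability $2^{-|A|}\sum_{T\subseteq A}\langle\sigma_T\rangle\ge2^{-t}$, because the moments of a ferromagnet are nonnegative.

The learner receives $k,t,L$ and independent samples from $P\in\mathcal M(k,t,L)$, with coordinates numbered as above. It is not given the graph, the weights, the intervals, or the defect.

### 2.3 Moments and Matchgates

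Let $\Lambda$ be the real exterior algebra on $\xi_1,\dots,\xi_n$, so that $\xi_i\xi_j=-\xi_j\xi_i$. Write $\xi_S$ for the product over $S$ in increasing order. We identify a signed measure $F$ on $\{-1,+1\}^n$ with
$$\sum_SF_S\,\xi_S\in\Lambda,\qquad F_S=\sum_xF(x)x_S .$$
Thus $|F_S|\le\|F\|$ and $d_{\rm TV}(P,P')=\|P-P'\|/2$.

A *quadratic form* is an element $B=\sum_{i<j}B_{ij}\xi_i\xi_j$, which we also view as a skew-symmetric matrix. It commutes with every element of $\Lambda$. The coefficients of $e^B$ are the principal Pfaffians of $B$.

A *matchgate element* is a $\Gamma\in\Lambda$ such that, for all $S,S'$ with $S\triangle S'=\{i_1<\dots<i_\ell\}$,
$$\sum_{a=1}^{\ell}(-1)^a\,\Gamma_{S\triangle\{i_a\}}\Gamma_{S'\triangle\{i_a\}}=0.\tag{1}$$

### 2.4 Pairwise Correlations Do Not Suffice

Consider the complete graph on four observed spins, with a small common weight $w$. Its pairwise correlations equal some $\mu=w+O(w^2)$, and its fourth moment is $3w^2+O(w^3)$. A star with a hidden center and weights $\sqrt\mu$ has the same pairwise correlations, but its fourth moment is $\mu^2$. Both laws belong to $\mathcal M(2,0,1)$, with intervals $\{1,2,3\}$ and $\{4\}$.

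## 3. Main Results

### 3.1 Learning from the Observed Spins

**Theorem 2 (Sufficient time and samples).** *For all $k,t$ there are a constant $C$ and an algorithm with the following guarantee. Given $(nL/\varepsilon)^C\log(1/\delta)$ samples from $P\in\mathcal M(k,t,L)$, it runs in time polynomial in the sample size and returns a distribution $\widehat P$ with a polynomial-time evaluator and sampler. With probability at least $1-\delta$, $d_{\rm TV}(P,\widehat P)\le\varepsilon$.*

### 3.2 Total Variation and Low-Order Moments

**Theorem 3 (Sufficient order).** *For all $k,t$ there is a constant $C$ such that the following holds. If $P,P'\in\mathcal M(k,t,L)$ and $|P_S-P'_S|\le(\varepsilon/(nL))^C$ for all $|S|\le C$, then $d_{\rm TV}(P,P')\le\varepsilon$.*

The two graphs may differ. Comparing empirical moments therefore tests $P=P'$ against $d_{\rm TV}(P,P')>\varepsilon$ in polynomial time. This test does not need to know the common numbering.

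**Proposition 4 (Necessary order).** *For every even $n$ there are a value of $t$ and two distinct laws in $\mathcal M(1,t,2^t)$ whose moments of order less than $n$ coincide. Both are marginals of zero-field pairwise ferromagnets.*

### 3.3 Learning Signed Sums of Pfaffians

Theorems 2 and 3 depend on the Ising model only through the following property.

**Definition 5.** Let $N\ge1$. An element $F\in\Lambda$ is *$(r,s,N)$-tame* if it is a sum of at most $r$ matchgate elements $\Gamma_j$ that can be assigned *levels* $\tau_j\ge0$ so that:

1. $\|\Gamma_j\|\le N$, and $\Gamma_j$ has a coefficient of degree at most $s$ and magnitude at least $\tau_j$;
2. $\big\|\sum_{j:\tau_j<\theta}\Gamma_j\big\|\le N\theta$ for every $\theta>0$.

Multiplication by a scalar in $[-1,1]$ preserves tameness, with the levels scaled accordingly. A sum of tame elements is tame, with the values of $r$ and $N$ added and the largest value of $s$.

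**Theorem 6.** *Every $P\in\mathcal M(k,t,L)$ is $\big(2^s,\ s,\ 2^s(n+1)^sL\big)$-tame, where $s=2k+t$.*

**Theorem 7.** *For all $r,s$ there is a constant $C$ such that:*

*(a) Every $(r,s,N)$-tame probability distribution is learnable in the sense of Theorem 2, with $N$ in place of $L$.*

*(b) If $F$ is $(r,s,N)$-tame and $|F_S|\le(\varepsilon/(nN))^C$ for all $|S|\le C$, then $\|F\|\le\varepsilon$.*

**Corollary 8 (Mixtures).** *Theorems 2 and 3 extend to mixtures of a fixed number of laws with a common numbering. Each component may belong to $\mathcal M(k,t,L)$, or may be a zero-field planar model observed on one face with weights of arbitrary signs in $(-1,1)$. No separation or minimum mixing weight is required.*

The algorithm uses two more pieces of notation. Let $\partial_i$ be the left derivative with respect to $\xi_i$, and let $\partial_T$ be the product of the $\partial_i$, $i\in T$, in a fixed order. For $U\subseteq[n]$, let $\Lambda_U$ be the subalgebra generated by $\{\xi_i:i\in U\}$. The *slices* $F^O\in\Lambda_U$ of $F$ are defined by $F=\sum_{O\subseteq[n]\setminus U}F^O\xi_O$.

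> **Algorithm 1.** Put $M_0=\lceil nN/\varepsilon\rceil$, and let $C_1=C_1(r,s)$ be a sufficiently large integer.
>
> 1. Estimate all moments of order at most $C_1$ to accuracy $M_0^{-C_1}$. Call the result $\widetilde P$.
> 2. Enumerate all $r',d\le C_1$, all sets $U$ with $|U|+2d+2\le C_1$, and all sets $T_1,\dots,T_{r'}$ of size at most $d$. Also enumerate all linear maps $\widehat W_1,\dots,\widehat W_{r'}$ on $\Lambda_U$ whose entries are multiples of $M_0^{-C_1}$ of magnitude at most $M_0^{C_1}$.
> 3. For each choice, define $\widehat E_j$ by the slices $\widehat E_j^O=\widehat W_j\widetilde P^O$ for $|O|\le2d+2$, with all other slices zero. Unless a denominator vanishes, form
> $$\widehat B_j=\frac{[\partial_{T_j}\widehat E_j]_2}{[\partial_{T_j}\widehat E_j]_0},\qquad \widehat Q_j=\big[\widehat E_je^{-\widehat B_j}\big]_{\le2d},\qquad H=\sum_j\widehat Q_je^{\widehat B_j}.$$
> 4. Convert each $H$ into a probability distribution by Lemma 19. Select one by a Scheffé tournament on fresh samples.

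Each $H$ is stored as the list of pairs $(\widehat Q_j,\widehat B_j)$.

## 4. Discussion

### 4.1 Theorem 2: A Sketch of the Proof

Group the moments by the parities of $|S\cap I_1|,\dots,|S\cap I_k|$. We route all spokes to the outside of the drawing, paying a sign at each crossing. Within one parity class, these signs can be absorbed into the edge weights. Each class is therefore the restriction of a matchgate element, and hence a sum of $2^k$ such elements.

A matchgate element can hide all its mass in a high-order moment, as a parity function does. For a ferromagnet, this cannot happen to a whole parity class. In the random-cluster representation, a class contributes only if the clusters connect the faces suitably. A minimal witness of this event is a forest of bounded size, and it yields a positive moment of bounded order.

It remains to learn a sum of terms $Q_je^{B_j}$. If $B_i-B_j$ has low rank, then $e^{B_i-B_j}$ has low degree and the two terms merge. If all differences have high rank, the terms are linearly independent even on a bounded set $U$ of coordinates. One bounded-size matrix per term then extracts all low-order moments of that term, and we can search for these matrices exhaustively.

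### 4.2 Comparison with Prior Results and Limitations

On trees, the bounds of Choo et al. (2023) are much sharper. Their algorithm also returns a tree model and needs no leaf order. Our output is generally not an Ising model, and the numbering must be supplied. The exponent $C$ is large, and we do not compute it.

Some dependence of the exponent on $t$ is to be expected. The laws $2^{-n}(1+x_A/2)$ with $|A|=t\ge1$ belong to $\mathcal M(1,t,2)$, and learning them is the sparse noisy parity problem.

## 5. Conclusion

Nearly planar ferromagnets observed on a bounded number of faces can be learned and tested in polynomial time, at every temperature and with any number of hidden spins. The proof replaces the Pfaffian formula by a bounded sum of Pfaffians and learns that sum from low-order moments. It leaves open the cases of an unknown numbering, of surfaces of higher genus, and of frustrated models observed on several faces.

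## Appendix A. Preliminaries and Outline of Proof

Appendix B proves Theorem 6. Appendix C reconstructs sums whose terms are separated, and Appendix D shows that separation can always be arranged. Appendix E assembles the main results, and Appendix F proves Proposition 4.

Let $\Phi_i$ act on signed measures by flipping coordinate $i$. It negates the coefficients $F_S$ with $i\in S$. Define $\gamma_iF=\xi_iF+\partial_iF$, so that
$$(\gamma_iF)_S=(-1)^{|S\cap[i-1]|}F_{S\triangle\{i\}}.$$

**Lemma 9.** *The maps $\Phi_i$ and $\gamma_i$ are involutions that preserve $\|\cdot\|$ and the identities (1). Moreover, $\|QF\|\le|Q|_1\|F\|$ and $|QQ'|_1\le|Q|_1|Q'|_1$. If $|\Delta|_1\le1$, then $|e^\Delta-1|_1\le2|\Delta|_1$.*

*Proof.* The map $\gamma_i$ flips the first $i-1$ coordinates and multiplies the measure by $x_i$. Hence both maps are isometric involutions. A flip multiplies all terms of (1) by the same sign, and the shift $S\mapsto S\triangle\{i\}$ permutes the identities.

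Since $\xi_iF=\gamma_i(F+\Phi_iF)/2$, we have $\|\xi_iF\|\le\|F\|$. Expanding into monomials gives the two product bounds. The exponential series gives the last claim. ∎

A *planar matchgate* is an edge-weighted plane graph with external nodes $1,\dots,n$ in order on its outer face. Its *signature* assigns to $S$ the weighted number of perfect matchings that remain after the nodes of $S$ are deleted (Valiant, 2008).

**Fact 10 (Cai and Gorenstein, 2014).** *A function on the subsets of $[n]$ is the signature of a planar matchgate if and only if it satisfies (1). The principal Pfaffians of a skew-symmetric matrix satisfy (1).*

Matchgates can be wired together in the plane by unit-weight edges. The resulting signature is the sum, over selections of the connecting edges, of the product of the local signatures. It again satisfies (1).

We say that $Q\in\Lambda$ has *width* at most $d$ if it lies in the subalgebra generated by $d$ linear forms. Its degree is then at most $d$, and the subalgebra is closed under every $\partial_i$. Writing $Q^*$ for $Q$ with its odd part negated, the product rule reads
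$$\partial_i(Qe^B)=(\partial_iQ+Q^*\,\partial_iB)\,e^B.\tag{2}$$

**Lemma 11.** *Let $\Gamma$ be a matchgate element with $\Gamma_S\ne0$ and $|S|\le s$. Then $\Gamma=Qe^B$, where $Q$ has width at most $2s$ and*
$$\|e^B\|=\|\Gamma\|/|\Gamma_S|,\qquad |B|_1\le n^2\|e^B\|,\qquad |Q|_1\le\|\Gamma\|(2+|B|_1)^s.$$

*Proof.* First suppose $\Gamma_\emptyset=1$. For a nonempty set $T$ with least element $i$, apply (1) to $\{i\}$ and $T\setminus\{i\}$. The result is the row expansion of a Pfaffian, and for $|T|=1$ it gives $\Gamma_T=0$. By induction, $\Gamma=e^{[\Gamma]_2}$.

In general, applying the $\gamma_i$ with $i\in S$ produces a matchgate element with constant coefficient $\pm\Gamma_S$. That element is therefore $\pm\Gamma_Se^B$, which gives the first two claims.

Now undo the $\gamma_i$ one at a time. By (2), each step adds the linear forms $\xi_i$ and $\partial_iB$ to the prefactor. It multiplies the $|\cdot|_1$ norm of the prefactor by at most $2+|B|_1$. ∎

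## Appendix B. Decomposing the Observed Law: Proof of Theorem 6

For $S\subseteq[n]$, let $p(S)\in\mathbb F_2^k$ list the parities of the sizes $|S\cap I_a|$. For $u\in\mathbb F_2^k$, let $\Phi^u$ flip all coordinates in the intervals with $u_a=1$. The operator
$$\Pi_p=2^{-k}\sum_u(-1)^{p\cdot u}\Phi^u\tag{3}$$
keeps exactly the coefficients with $p(S)=p$, and it does not increase $\|\cdot\|$.

For $T\subseteq A$, let $\nu_T$ be the signed measure $x\mapsto\langle\sigma_T\,\mathbf 1\{\sigma|_{[n]}=x\}\rangle$. Its moments are $\langle\sigma_T\sigma_S\rangle$.

**Lemma 12.** *For all $T$ and $p$ there is a matchgate element $\Gamma^{T,p}$ with $\Pi_p\Gamma^{T,p}=\Pi_p\nu_T$ and $\|\Gamma^{T,p}\|\le2^k$.*

*Proof.* For $Y\subseteq\mathcal E$, let $\mathrm{odd}(Y)$ be its set of odd-degree vertices. Expanding the product that defines $\pi$ gives
$$\langle\sigma_T\sigma_S\rangle=\frac1Z\sum_{\mathrm{odd}(Y)=S\triangle T}\ \prod_{e\in Y}w_e,\qquad Z=\sum_{\mathrm{odd}(Y)=\emptyset}\ \prod_{e\in Y}w_e.\tag{4}$$

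*Routing.* Deform the drawing, preserving orientation, so that the hubs appear from left to right in their given order. We may assume that the upward ray from each hub avoids all other vertices and crosses edges and spokes transversally, finitely often.

Delete each hub and continue its spokes as parallel strands along its ray. Arrange that the ray leaves the hub between the last and first spokes. The strands then reach the outside in the order $1,\dots,n$.

For an edge or an original spoke $e$, let $\chi_e\in\mathbb F_2^k$ record the parities of its numbers of crossings with the $k$ rays.

*The network.* Place the following signatures on the new drawing.

- At $v\in\mathcal V$, require the number of selected incident edges, including any spoke, to be odd exactly when $v\in T$.
- On an edge $e$, require the two halves to agree, and give selection the weight $(-1)^{p\cdot\chi_e}w_e$. Do the same on each spoke, with $w_e=1$.
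- At a crossing, let each wire pass straight through, with weight $-1$ if both wires are selected and weight $1$ otherwise.

A parity constraint satisfies (1), because its terms either all vanish or form an alternating sum of an even number of ones. The other two signatures have the forms $e^{w\xi_1\xi_2}$ and $e^{\xi_1\xi_3+\xi_2\xi_4}$. By Fact 10, the signature of the network, divided by $Z$, is a matchgate element. Call it $\Gamma^{T,p}$.

Suppose the selected strands form a set $S$ with $p(S)=p'$. The crossings contribute $(-1)^{p'\cdot\chi_e}$ for each selected edge or spoke $e$. Writing $\chi_i$ for the vector of spoke $i$, we obtain
$$\Gamma^{T,p}_S=\frac1Z\prod_{i\in S}(-1)^{(p+p')\cdot\chi_i}\sum_{\mathrm{odd}(Y)=S\triangle T}\ \prod_{e\in Y}w'_e,\qquad w'_e=(-1)^{(p+p')\cdot\chi_e}w_e.$$
For $p'=p$ this is (4), which proves the first claim.

*The norm.* For any $p'$, the last display shows that $\Pi_{p'}\Gamma^{T,p}$ is obtained, by coordinate flips and $\Pi_{p'}$, from the signed measure
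$$x\mapsto\frac1{2^{|\mathcal V|}Z}\sum_{\sigma:\ \sigma|_{[n]}=x}\sigma_T\prod_{e=uv}(1+w'_e\sigma_u\sigma_v).$$
The product is nonnegative. The norm of this measure is therefore at most $Z^{-1}\sum_{\mathrm{odd}(Y)=\emptyset}\prod_{e\in Y}w'_e$, which is at most $1$ because $|w'_e|=w_e$. Summing over $p'$ finishes the proof. ∎

Let $s=2k+t$. Let $\mu_{T,p}$ be the largest value of $\langle\sigma_T\sigma_S\rangle$ over $S\subseteq[n]$ with $|S|\le s$ and $p(S)=p$. Set it to zero if there is no such $S$.

**Lemma 13.** $\|\Pi_p\nu_T\|\le(n+1)^s\mu_{T,p}$.

*Proof.* Write $1+w_e\sigma_u\sigma_v=(1-w_e)+2w_e\mathbf 1\{\sigma_u=\sigma_v\}$ and expand. This expresses $\pi$ as a mixture in which a random partition $\omega$ of $\mathcal V$ is drawn and its clusters receive independent uniform signs (Edwards and Sokal, 1988).

Call $S\subseteq[n]$ a *witness* for $\omega$ if $p(S)=p$ and every cluster meets $S\triangle T$ in an even number of vertices. Let $\nu_T^\omega$ be the version of $\nu_T$ conditional on $\omega$. The coefficient of $\Pi_p\nu_T^\omega$ at $S$ is $1$ if $S$ is a witness and $0$ otherwise. Also $\|\Pi_p\nu_T^\omega\|\le1$. Hence
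$$\|\Pi_p\nu_T\|\le\Pr(\omega\text{ has a witness}).$$

Take a smallest witness $S$. Form a bipartite multigraph on the hubs and the clusters, in which each $i\in S$ joins its hub to its cluster. Being a witness depends only on the parities of the degrees. Deleting a cycle, including a pair of parallel edges, preserves these parities. The multigraph is therefore a forest.

Let $c_1\le t$ count the clusters that meet $T$ in an odd number of vertices. Each has degree at least one. Let $c_2$ count the other clusters of positive degree. Each has degree at least two. Then
$$c_1+2c_2\le|S|\le k+c_1+c_2.$$
It follows that $c_2\le k$ and $|S|\le2k+t=s$.

A fixed $S$ with $p(S)=p$ is a witness with probability $\langle\sigma_T\sigma_S\rangle$. A union bound over the at most $(n+1)^s$ sets of size at most $s$ proves the lemma. ∎

**Proof of Theorem 6.** Expand $\psi/\langle\psi\rangle=\sum_{T\subseteq A}\alpha_T\sigma_T$, where $|\alpha_T|\le L$. By (3) and Lemma 12,
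$$P=\sum_{T,p}\alpha_T\Pi_p\nu_T=\sum_{T,p,u}\alpha_T2^{-k}(-1)^{p\cdot u}\,\Phi^u\Gamma^{T,p}.$$
There are at most $2^s$ terms. Each is a matchgate element of norm at most $L$.

Give the term $(T,p,u)$ the level $|\alpha_T|2^{-k}\mu_{T,p}$. Condition 1 of Definition 5 follows from Lemma 12. The terms with a given pair $(T,p)$ share one level $\tau$. By Lemma 13, their sum has norm at most $2^k(n+1)^s\tau$. There are at most $2^{t+k}$ such pairs, which gives Condition 2. ∎

## Appendix C. Reconstructing a Separated Sum

Let $M\ge n$. An *$(r,d,M)$-expansion of $F$ with error $\eta$* is a list of $r\ge0$ terms $E_j=Q_je^{B_j}$ such that each $Q_j$ has width at most $d$ and
$$\Big\|F-\sum_jE_j\Big\|\le\eta,\qquad |Q_j|_1,\ |B_j|_1,\ \|e^{B_j}\|\le M.$$

Put $D=3d+2$ and $m=3^r(D+1)$. The expansion is *separated* if both of the following hold:

- $|Q_j|_1\ge1/M$ for every $j$;
- for all $i\neq j$, the matrix $B_i-B_j$ has a principal Pfaffian of order $2m$ and magnitude at least $1/M$.

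In this appendix, exponents written $O(1)$ depend only on $r$ and $d$. Since $M\ge n\ge2$, the notation $M^{O(1)}$ absorbs constants and fixed powers of $n$.

**Lemma 14 (Independence).** *Let $|U|\le mr^2$. Let $\beta_1,\dots,\beta_r\in\Lambda_U$ be quadratic forms with entries of magnitude at most $M$. Suppose each difference of two of them has a principal Pfaffian of order $2m$ and magnitude at least $1/M$. Then there are linear maps $W_j$ on $\Lambda_U$, with entries of magnitude at most $M^{O(1)}$, such that*
$$W_j\Big(\sum_iR_ie^{\beta_i}\Big)=R_je^{\beta_j}$$
*for all $R_1,\dots,R_r\in\Lambda_U$ of degree at most $D$.*

*Proof.* We use the linear hard Lefschetz theorem (Huybrechts, 2005, Proposition 1.2.30). If $\Delta$ is a nondegenerate quadratic form on $2m'$ generators, then multiplication by $\Delta^{m'-\ell}$ is a bijection from degree $\ell$ to degree $2m'-\ell$, for every $\ell\le m'$. In particular, multiplication by $\Delta$ is injective in degrees below $m'$.

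A quadratic form of rank $2m'\ge2m$ is nondegenerate on $2m'$ suitable generators. Expanding in the remaining generators shows that multiplication by it is injective in degrees below $m$. This applies to every difference $\beta_i-\beta_j$.

We claim that the map $(R_1,\dots,R_r)\mapsto\sum_jR_je^{\beta_j}$ is injective. Suppose the sum vanishes and, after relabeling, $R_1\ne0$. Let $\mathcal N$ multiply each homogeneous element by its degree. Then
$$(\mathcal N-2\beta_r-\ell)(Re^{\beta_j})=\big((\mathcal N-\ell)R+2(\beta_j-\beta_r)R\big)e^{\beta_j}.$$
Apply these operators for $\ell=0,\dots,D$. They annihilate term $r$, and the other prefactors now have degree less than $3(D+1)$. The top homogeneous part of $R_1$ is multiplied by $(2(\beta_1-\beta_r))^{D+1}$, so it stays nonzero.

Repeat with the new degree bound to remove terms $r-1,\dots,2$. All degrees stay below $3^r(D+1)=m$, so the first prefactor never vanishes. We arrive at $Re^{\beta_1}=0$ with $R\neq0$. This is impossible because $e^{\beta_1}$ is invertible, and the claim follows.

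For fixed $r,d,|U|$, the tuples $(\beta_j)$ allowed by the hypothesis form a compact set that grows with $M$. Let $f(M)$ be the maximum over this set of the reciprocal of the least singular value of the map, with $f(M)=0$ if the set is empty. The function $f$ is finite and nondecreasing. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Proposition 2.6.1), so $f(M)\le M^{O(1)}$ for $M\ge2$.

Let $W_j$ apply the pseudoinverse of the map, select component $j$, and multiply by $e^{\beta_j}$. ∎

**Lemma 15 (One term).** *Let $E=Qe^B$ be a term of a separated expansion. There is a set $T$ with $|T|\le d$ and $|E_T|\ge M^{-O(1)}$. For this set, define*
$$B'=\frac{[\partial_TE]_2}{[\partial_TE]_0},\qquad Q'=\big[Ee^{-B'}\big]_{\le2d}.$$
*Then $E=Q'e^{B'}$, and $|Q'|_1,\ |B'|_1,\ \|e^{B'}\|\le M^{O(1)}$.*

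*Proof.* Since $Q=[Ee^{-B}]_{\le d}$, we have
$$1/M\le|Q|_1\le M^{O(1)}\max_{|T|\le d}|E_T|.$$
This gives $T$.

Let $V$ be spanned by the linear forms that generate $Q$ and by the $\partial_iB$ with $i\in T$. Then $\dim V\le2d$. By (2), $\partial_TE=Re^B$, where $R$ lies in the subalgebra generated by $V$ and $[R]_0=\pm E_T$. Therefore $B'=B+\Theta$, where $\Theta=[R]_2/[R]_0$ lies in the same subalgebra. In particular, $\Theta^{d+1}=0$.

All coefficients of $E$ have magnitude at most $\|E\|\le M^2$. Hence $|B'|_1$, $|\Theta|_1$ and $|e^{\pm\Theta}|_1$ are at most $M^{O(1)}$. The element $Ee^{-B'}=Qe^{-\Theta}$ has width at most $2d$, so it equals $Q'$. Finally, Lemma 9 gives $\|e^{B'}\|\le|e^\Theta|_1\|e^B\|\le M^{O(1)}$. ∎

**Lemma 16 (Reconstruction).** *There is an integer $c=c(r,d)\ge mr^2+2d+2$ with the following property. Suppose $F$ has a separated $(r,d,M)$-expansion with error $\eta=M^{-c}$.*

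*(a) There are a set $U$ of size at most $mr^2$, sets $T_j$ of size at most $d$, and maps $W_j$ with entries of magnitude at most $M^{c}$, for which the following holds. If Step 3 of Algorithm 1 receives the moments of $F$ of order at most $c$ and the entries of the $W_j$, each to accuracy $\eta$, then $\|H-F\|\le1/M$.*

*(b) If $r\ge1$, then $|F_S|>\eta$ for some $|S|\le c$.*

*Proof.* For each pair of terms, choose a set of $2m$ indices that witnesses their separation. Let $U$ be the union of these sets, and let $\beta_j$ be the restriction of $B_j$ to $U$.

We have $E_j=(Q_je^{B_j-\beta_j})e^{\beta_j}$. Every monomial of $e^{B_j-\beta_j}$ has at least as many indices outside $U$ as inside. Hence, for $|O|\le2d+2$,
$$E_j^O=R_j^Oe^{\beta_j},\qquad\deg R_j^O\le d+|O|\le D.$$
Lemma 14 provides maps $W_j$, the same for all these sets $O$, with
$$E_j^O=W_j\sum_iE_i^O.\tag{5}$$
In the rest of the proof, the exponents $O(1)$ do not depend on $c$, which we choose last.

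For (a), the supplied moments are within $2\eta$ of those of $\sum_iE_i$. By (5), every coefficient of $\widehat E_j$ of degree at most $2d+2$ is within $M^{O(1)}\eta$ of the corresponding coefficient of $E_j$.

Take $T_j,B'_j,Q'_j$ from Lemma 15. The formulas for $B'_j$ and $Q'_j$ involve only these coefficients, through polynomials of bounded degree and one denominator of magnitude at least $M^{-O(1)}$. For large $c$ it follows that
$$|\widehat B_j-B'_j|_1+|\widehat Q_j-Q'_j|_1\le M^{O(1)}\eta\le1.$$
By Lemma 9,
$$\big\|\widehat Q_je^{\widehat B_j}-E_j\big\|\le\big|\widehat Q_je^{\widehat B_j-B'_j}-Q'_j\big|_1\,\big\|e^{B'_j}\big\|\le M^{O(1)}\eta.$$
Summing over $j$ gives $\|H-F\|\le M^{O(1)}\eta\le1/M$ for large $c$.

For (b), suppose $|F_S|\le\eta$ for all $|S|\le c$. Then (5) bounds every coefficient of $E_1$ of degree at most $d$ by $M^{O(1)}\eta$. For large $c$, this contradicts Lemma 15. ∎

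## Appendix D. Obtaining a Separated Sum

Call an $(r,d,M)$-expansion *regular* if it is separated and has error at most $M^{-c(r,d)}$.

**Lemma 17 (Merging).** *For all $r,d$ there is $K=K(r,d)$ such that the following holds. If $F$ has an $(r,d,M)$-expansion with error $M^{-K}$, then it has a regular $(r',d',M')$-expansion with $r'\le r$, $d'\le K$ and $M\le M'\le M^K$.*

*Proof.* We first describe how to remove one term. Let $\tau\le M^{-3}$, and suppose the expansion is not separated when viewed as an $(r,d,\tau^{-m})$-expansion.

If $|Q_j|_1<\tau^m$ for some $j$, delete that term. The error increases by at most $M\tau$.

Otherwise, for some $i\ne j$, all principal Pfaffians of order $2m$ of $\Delta=B_i-B_j$ have magnitude below $\tau^m$. Write
$$\Delta=\sum_\ell\lambda_\ell\,u_\ell v_\ell,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,$$
with orthonormal linear forms $u_\ell,v_\ell$. Set $\lambda_\ell=0$ for $\ell>n/2$.

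The Pfaffians in question are the coefficients of $\Delta^m/m!$. Their Euclidean norm is invariant under orthogonal changes of basis, so it is at least $\lambda_1\cdots\lambda_m\ge\lambda_m^m$. There are at most $n^{2m}$ of them, and hence $\lambda_m\le n\tau$.

Split $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ contains the summands with $\ell<m$. Then $\Delta_0$ has width at most $2m$. The matrix $\Delta_1$ has operator norm at most $n\tau$, so $|\Delta_1|_1\le n^3\tau\le1$ and $|\Delta_0|_1\le2M+1$.

Replace $E_i+E_j$ by $(Q_j+Q_ie^{\Delta_0})e^{B_j}$. By Lemma 9, the error increases by at most
$$|Q_ie^{\Delta_0}|_1\cdot2n^3\tau\cdot M.$$

In both cases we obtain an $(r-1,\,2d+2m,\,M^a)$-expansion whose error has increased by at most $M^a\tau$. Here $a=a(r,d)\ge1$ does not depend on $\tau$.

Now induct on $r$. The empty expansion is separated, which settles $r=0$. For $r\ge1$, put
$$K_1=K(r-1,2d+2m),\qquad b=aK_1+a+3,\qquad\tau=M^{-b},\qquad K=bm\,c(r,d).$$
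If the expansion is separated at size $\tau^{-m}=M^{bm}$, it is regular at that size. Otherwise, remove one term as above. The new error is at most $M^{-K}+M^{a-b}\le(M^a)^{-K_1}$, so the induction hypothesis applies. Its output has size at most $M^{aK_1}\le M^K$ and width at most $K_1\le K$. ∎

**Lemma 18.** *For all $r,s$ there is a constant $C_0$ such that the following holds. If $F$ is $(r,s,N)$-tame and $M_0\ge nN$, then $F$ has a regular $(r',d,M)$-expansion with $r',d\le C_0$ and $M_0\le M\le M_0^{C_0}$.*

*Proof.* Put $a=5s+4$ and $K=\max_{r'\le r}K(r',2s)$. Define $\theta_0=1/M_0$ and $\theta_{i+1}=\theta_i^{aK+1}$. At least one of the $r+1$ disjoint intervals $[\theta_{i+1},\theta_i)$, $0\le i\le r$, contains no level. Fix such an $i$.

By Lemma 11, every term of level at least $\theta_i$ equals $Qe^B$, where $Q$ has width at most $2s$ and
$$\|e^B\|\le\theta_i^{-2},\qquad|B|_1\le\theta_i^{-4},\qquad|Q|_1\le\theta_i^{-5s-1}.$$
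The remaining terms have levels below $\theta_{i+1}$. Their sum therefore has norm at most $N\theta_{i+1}\le\theta_i^{aK}$.

We have obtained an expansion of size $M=\theta_i^{-a}$ with error $M^{-K}$. This size is a bounded power of $M_0$, so Lemma 17 completes the proof. ∎

## Appendix E. Proofs of Theorems 2, 3 and 7

**Lemma 19.** *Every candidate $H$ of Algorithm 1 can be converted into a probability distribution $P_H$ with a polynomial-time evaluator and sampler. For every probability distribution $P$, we have $d_{\rm TV}(P,P_H)\le n\|H-P\|$.*

*Proof.* Write $H[y]=\sum_SH_Sy_S$. The mass that $H$ gives to a prefix $(x_1,\dots,x_i)$ is $2^{-i}H[x_1,\dots,x_i,0,\dots,0]$.

The element $H$ is a linear combination of polynomially many elements $\xi_Te^B$. Each satisfies $(\xi_Te^B)[y]=y_T\,e^B[y']$, where $y'_i=0$ for $i\in T$ and $y'_i=(-1)^{|\{j\in T:\,j>i\}|}y_i$ otherwise. After padding $n$ to an even number, the expansion of the Pfaffian of a sum (Stembridge, 1990) gives
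$$e^B[y]=\operatorname{Pf}\big(1+(-1)^{i+j-1}y_iy_jB_{ij}\big)_{i<j}.$$
Thus all prefix masses are computable in polynomial time.

Define $P_H$ one coordinate at a time. Given a prefix, take the positive parts of the masses of its two extensions and normalize them. If both are zero, use a fair coin.

For a fixed prefix, let $v$ be the pair of masses under $P$, and let $v'$ be the clipped pair under $H$. Clipping cannot increase the $\ell_1$ distance to $v$. Moreover, $\|v\|_{\ell_1}$ times the total variation distance between the two conditional laws is at most $\|v-v'\|_{\ell_1}$. Summing over the prefixes of one length gives at most $\|H-P\|$. Coupling the $n$ coordinates in sequence proves the bound. ∎

We also use the Scheffé tournament (Devroye and Lugosi, 2001; Daskalakis and Kamath, 2014). Suppose we have $\ell$ distributions with efficient evaluators and samplers, one of which is within $\varepsilon$ of $P$ in total variation. The tournament uses $O(\varepsilon^{-2}\log(\ell/\delta))$ samples from $P$ and polynomial time. With probability at least $1-\delta$, it returns a candidate within $O(\varepsilon)$ of $P$.

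**Proof of Theorem 7.** Apply Lemma 18 with $M_0=\lceil nN/\varepsilon\rceil$. Take $C_1\ge C_0\max_{r',d\le C_0}c(r',d)$. The resulting regular expansion satisfies $M^{c}\le M_0^{C_1}$.

For (a), Hoeffding's inequality and a union bound show that Step 1 succeeds with probability at least $1-\delta/2$ from $M_0^{O(1)}\log(1/\delta)$ samples. Step 2 enumerates a bounded number of indices and grid values, so it has $M_0^{O(1)}$ choices. All arithmetic is on rationals of polynomial bit length.

By Lemma 16(a), one choice gives $\|H-P\|\le1/M\le\varepsilon/n$. By Lemma 19, the corresponding distribution is within $\varepsilon$ of $P$. Run the tournament with failure probability $\delta/2$, and rescale $\varepsilon$ by a constant.

For (b), take $C$ large enough that $|F_S|\le M^{-c}$ for all $|S|\le c$. By Lemma 16(b), the regular expansion is empty. Hence $\|F\|\le M^{-c}\le\varepsilon$. ∎

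**Proofs of Theorems 1, 2 and 3.** Theorems 6 and 7(a) give Theorem 2. Theorem 1 is the case $L=2^t$. For Theorem 3, the difference $P-P'$ is tame, so Theorem 7(b) applies to it. ∎

**Proof of Corollary 8.** A zero-field planar model observed on one face has law $e^B$, whatever the signs of its weights (Groeneveld et al., 1978). This law has norm $1$ and constant coefficient $1$, so it is $(1,0,1)$-tame with level $1$. The other components are tame by Theorem 6. Their mixtures, and differences of such mixtures, are therefore tame, and Theorem 7 applies. ∎

## Appendix F. Proof of Proposition 4

For each nonempty even set $S\subseteq[n]$, introduce a hidden spin joined to every spin of $S$ with coupling $J_S>0$. Regard all edges as part of the defect, so that $t=n+2^n$ suffices. Up to an additive constant,
$$\log P(x)=\sum_S\log\cosh\Big(J_S\sum_{i\in S}x_i\Big).$$

The summand indexed by $S$ has Fourier support on the even subsets of $S$. Its coefficient at $S$ is $\kappa_{|S|}J_S^{|S|}+O(J_S^{|S|+2})$. Here $\kappa_\ell$ is the $\ell$-th derivative of $\log\cosh$ at zero, which is nonzero for every even $\ell\ge2$.

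Consider the map from $(J_S)$ to the nonconstant even Fourier coefficients of $\log P$. Its Jacobian is triangular with respect to inclusion, and its diagonal is nonzero when the couplings are small and positive. These coefficients parametrize the strictly positive laws that are invariant under $x\mapsto-x$. The realizable laws therefore contain an open subset of those laws.

In particular, for some $P$ and some small $\rho>0$, both $P(x)$ and $P(x)+\rho2^{-n}x_{[n]}$ are realizable. They differ only in the moment of order $n$. ∎

## References

M. Aizenman, H. Duminil-Copin, V. Tassion, and S. Warzel. Emergent planarity in two-dimensional Ising models with finite-range interactions. *Inventiones Mathematicae*, 2019.

A. Anandkumar and R. Valluvan. Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Annals of Statistics*, 2013.

M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

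J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.

G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 2020.

G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

J.-Y. Cai and A. Gorenstein. Matchgates revisited. *Theory of Computing*, 2014.

D. Choo, Y. Dagan, C. Daskalakis, and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023. arXiv:2211.13291.

M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 2001.

R. Curticapean and M. Xia. Parameterizing the permanent: Genus, apices, minors, evaluation mod $2^k$. *FOCS*, 2015.

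C. Daskalakis and G. Kamath. Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians. *COLT*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 1988.

J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 2008.

J. Groeneveld, R. J. Boel, and P. W. Kasteleyn. Correlation-function identities for general planar Ising systems. *Physica A*, 1978.

D. Huybrechts. *Complex Geometry: An Introduction*. Springer, 2005.

J. K. Johnson, D. Oyen, M. Chertkov, and P. Netrapalli. Learning planar Ising models. *Journal of Machine Learning Research*, 2016.

A. Liu and A. Moitra. Settling the robust learnability of mixtures of Gaussians. *STOC*, 2021.

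A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

J. R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Advances in Mathematics*, 1990.

L. G. Valiant. Holographic algorithms. *SIAM Journal on Computing*, 2008.

D. van Engelenburg, L. Heeney, and M. Lis. Double cluster swapping for spin models: Pfaffian relations and sharpness. arXiv:2609.01362, 2026.
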